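# Limits of observational equivalence in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doostmohammadian and Khan classify the states of a social digraph so that an agent needs one observation from each class. We determine how far a rule of this form can be taken when each observation measures one state and observability is generic. Let $d\ge1$ be the structural rank deficiency, and let the monitored states contain $k$ disjoint observable sets. The *width* of a classification is the size of its smallest class. Setting aside one class for each matched parent component, we show that: (i) $d$ classes always give width $\lceil kd/(2d-1)\rceil$, and no larger width can be guaranteed; (ii) $\binom{d+1}{2}$ classes always give width $k$, and for $k>d$ this many can be necessary; (iii) for fixed $\theta,\eta>0$, if destroying observability takes at least $(\theta+\eta)k$ failures, then width $\theta k$ requires $\Theta(d^{\lfloor\theta\rfloor+1})$ classes in the worst case over networks and $k$. The lower bounds hold on connected undirected networks. The classes in (i) and (ii) are computable in polynomial time.

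## I. Introduction

Opinions and other social states evolve over an interaction graph whose structure is often better known than its weights. Structured systems theory uses this graph alone to decide which states should be observed [5], [6]. Doostmohammadian and Khan [1] bring this approach to distributed inference through a classification of the observations. Type-$\alpha$ observations come from the contractions of the social digraph and recover its structural rank. Type-$\beta$ observations come from its matched parent strongly connected components (SCCs) and recover accessibility. States in the same set are treated as equivalent, and each agent is to receive a direct link from every contraction [1, Theorem 5].

A rule of this form requires no coordination. An agent may use any member of a class, and may replace a failed member without revising its other choices. Observational equivalence and its use in failure recovery are developed further in [2]–[4]. Contractions, however, justify only one replacement at a time. Choosing a distinct state from each of them can leave even an undirected tree unobservable (Section VI). Matching methods identify essential sensors [7] and compute minimum sensor sets [8], but do not supply classes from which all choices can be made independently.

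This paper asks how good *any* such classification can be. We allow arbitrary classes, which may overlap, and require only that every set meeting all of them be observable. Few classes mean few direct links per agent. Large classes mean that the rule survives many failures. The table gives the trade-off, where $d\ge1$ is the rank deficiency, $k$ disjoint observable sets are available, and $\lambda$ is the least number of failures that destroys observability.

| Required class size $m$ | Type-$\alpha$ classes needed in the worst case |
|---|---|
| $m\le\lceil kd/(2d-1)\rceil$ | exactly $d$ |
| $\lceil kd/(2d-1)\rceil<m\le k$ | more than $d$, and within a factor of 3 of $\min\{\frac{dk}{k-m+1},\binom{d+1}2\}$ |
| $m=k>d$ | exactly $\binom{d+1}2$ |
| $m=\lceil\theta k\rceil$, with $k>d$, $\lambda\ge(\theta+\eta)k$, and $\theta,\eta>0$ fixed | $\Theta(d^{\lfloor\theta\rfloor+1})$ |

The closest earlier work is in matroid theory. The minimal sets that recover the structural rank are the bases of a gammoid, and a rule with $d$ classes corresponds to a rank-preserving reduction to a partition matroid. Bérczi, Schwarcz, and Yamaguchi [9] prove that a gammoid covered by $k\ge2$ independent sets has such a reduction with classes of size *at most* $2k-2$. Leichter, Moseley, and Pruhs [10] attain this size bound in polynomial time. Our results differ in two ways: (a) we bound the *smallest* class, which a bound on the largest class does not control; and (b) we treat rules with more than $d$ overlapping classes.

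We use the forests with rows of degree two that appear in [9] and go back to Lovász. We also use the standard cancellation of cycles in a fractional assignment, as in [11]. The bounds $\binom{d+1}2$ and $d^{\lfloor\theta\rfloor+1}$ resemble those for counting minimum and near-minimum graph cuts [12], [13]. Those results count the small cuts, whereas a classification must place a class inside every obstruction, however large.

Section II formulates the problem, and Section III reduces it to forests. Section IV constructs the classes, and Section V proves the lower bounds. Section VI gives two examples, and Section VII concludes.

## II. Preliminaries and problem formulation

### A. Structured systems theory

**Social digraph:** The states evolve linearly with an $n\times n$ system matrix $A$, and the digraph $\mathcal G_A$ has an edge $x_j\to x_i$ when $a_{ij}\ne0$. The non-zero entries are independent parameters. An *undirected network* is a digraph with a symmetric pattern. A set $S$ of states is *observable* if measuring each of its states makes the system observable for almost all parameter values.

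**Deficient sets:** The bipartite graph $\Gamma_A$ joins state $x_j$ to row $i$ when $a_{ij}\neq0$. In any bipartite graph $\Gamma$ of states and rows, let $\mathcal N(X)$ be the set of rows adjacent to a set $X$ of states, and define

$$\delta(X)=|X|-|\mathcal N(X)|,\qquad d(\Gamma)=\max_X\delta(X).$$

A set is *deficient* if $\delta(X)>0$. The function $\delta$ is supermodular, and $d(\Gamma)$ is the number of states left unmatched by a maximum matching [14]. The rank deficiency of $A$ is $d=d(\Gamma_A)$, which is $n_\alpha$ in [1].

**Parent SCCs:** An SCC is a *parent* if no edge leaves it, and is *matched* if disjoint cycles cover its states. Let $b$ be the number of matched parent SCCs. By Hall's theorem, an unmatched parent SCC contains a deficient set. The classical criterion [5], [6] therefore reads:

> A set of states is observable if and only if it meets every deficient set and every matched parent SCC.

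### B. Problem formulation: Interchangeable observations

Let $\mathcal P$ be the *pool* of states that the agents can monitor.

**Definition 1.** A *classification* is a family of non-empty subsets of $\mathcal P$, called classes, such that every subset of $\mathcal P$ meeting all classes is observable. Its *width* is the size of its smallest class.

Equivalently, every deficient set and every matched parent SCC must contain a class. Indeed, if such a set $X$ contains no class, then $\mathcal P\setminus X$ meets all classes and is not observable. The converse is immediate.

**Definition 2.** The pool is *$k$-redundant* if it contains $k$ pairwise disjoint observable sets. We write $\lambda$ for the least number of states whose removal makes the pool unobservable.

Every classification has width at most $\lambda$, and a $k$-redundant pool has $\lambda\ge k$. An observable set $S$ satisfies $|S\cap X|\ge\delta(X)$, since otherwise $X\setminus S$ is deficient. Thus every classification has at least $d$ classes, and a $k$-redundant pool satisfies

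$$|X\cap\mathcal P|\ge k\,\delta(X)\qquad\text{for every set }X.\tag{1}$$

We seek the least number of classes that guarantees a prescribed width.

## III. Reduction to forests: A graph-theoretic approach

### A. Dense bipartite graphs

Give the states of a bipartite graph $\Gamma$ weights $w_v\ge0$, and let $w(X)$ be the total weight of $X$. For $\kappa>0$, we call $\Gamma$ *$\kappa$-dense* if $w(X)\ge\kappa\delta(X)$ for all $X$. A family of sets *guards* $\Gamma$ if every deficient set contains one of its members. A forest is *pruned* if every row has at least two neighbors.

**Lemma 1.** *Every $\kappa$-dense graph $\Gamma$ contains a $\kappa$-dense pruned forest $F$ such that $d(F)=d(\Gamma)$ and every family guarding $F$ also guards $\Gamma$.*

*Proof.* Consider non-negative edge values $f$ whose sum at each vertex is at most $\kappa$. Density gives

$$\sum_{v\in X}(\kappa-w_v)\le\kappa|\mathcal N(X)|\qquad\text{for all }X.$$

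By the max-flow min-cut theorem, we can choose $f$ with sum $\max\{\kappa-w_v,0\}$ at each state $v$. Increase $f$ along augmenting paths until its total is maximum. No vertex sum decreases, and the final total is $\kappa$ times the maximum matching size.

If the support of $f$ contains a cycle, alternately increase and decrease its values along the cycle until an edge vanishes. All vertex sums are preserved. Repeating this gives a spanning forest $F$ with

$$\kappa|X|-w(X)\le\kappa|\mathcal N_F(X)|\qquad\text{for all }X,$$

so $F$ is $\kappa$-dense. It supports the fractional matching $f/\kappa$, so $d(F)=d(\Gamma)$. Every deficient set of $\Gamma$ is deficient in $F$.

Finally, repeatedly delete a row of degree at most one, together with its neighbor if it has one. Sets of surviving states keep their neighborhoods, so density is preserved. Removing the deleted state from a set cannot decrease $\delta$, because the set also loses the deleted row. Hence $d(F)$ is unchanged, and every deficient set contains a surviving deficient set. ∎

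### B. Forts, branches, and leaders

**Fort:** Borrowing a term from zero forcing [15], a *fort* is a non-empty set $X$ of states such that no row has exactly one neighbor in $X$.

A minimal deficient set is a fort, since removing the only neighbor that some row has in the set cannot decrease $\delta$. Conversely, a fort $X$ in a forest is deficient: counting the edges between $X$ and $\mathcal N(X)$ gives

$$2|\mathcal N(X)|\le|X|+|\mathcal N(X)|-1.$$

A family therefore guards a forest exactly when every fort contains a member. In a $\kappa$-dense forest, every fort has weight at least $\kappa$.

**Branch:** Root each tree of a pruned forest at a state. Each row then has one parent state and at least one child state. A *branch at $v$* is formed by taking $v$ and then, for every child row of every state taken, exactly one child of that row. The definition gives two facts.

- **(B1)** A branch at a root is a fort. So is the union of branches at two different children of one row.
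- **(B2)** A fort containing $v$ contains a branch at $v$.

**Leader:** Let $c(v)$ be the least weight of a branch at $v$. For each row, fix a *preferred* child with the least value of $c$. All other states, including the roots, are *leaders*. Matching each row to its preferred child shows that there are exactly $d(F)$ leaders. Let $L(v)$ be the branch at $v$ that always takes the preferred child. Then $w(L(v))=c(v)$.

## IV. Constructing the classes

### A. The minimum number of classes

**Lemma 2.** *Let $\Gamma$ be $\kappa$-dense with $d=d(\Gamma)\ge1$, and let $0\le\mu<\kappa d/(2d-1)$. Then $\Gamma$ is guarded by $d$ disjoint sets, each of weight greater than $\mu$.*

*Proof.* By Lemma 1, we may work in a rooted pruned forest $F$. We process its rows from the leaves upward, using each row to *join* two of its neighbors. Once all rows below a state $v$ are processed, let $Q_v$ consist of $v$ and the states connected to it by joins. Call $v$ *light* if $w(Q_v)\le\mu$. A row is processed as follows.

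- If it has at least two light children, join two of them.
- If it has exactly one light child, join that child to the parent.
- If it has no light child, join any child to the parent.

The joins form a forest on the states with one edge per row, and hence with $d$ components. These components guard $F$. Indeed, keep only the two joining edges at each row. Every deficient set stays deficient, and every fort of the resulting graph is a union of components.

We claim that none of the following occurs:

1. a row has $r\ge3$ light children;
2. a row has exactly two light children, whose sets $Q$ have total weight at most $\mu$;
3. a root is light.

Consider the first occurrence, and let $v_1,\dots,v_r$ be the light states involved. Thus $r=2$ in case 2 and $r=1$ in case 3. Let $X$ consist of these states and all light states reachable from them by descending through light states only.

A row whose parent is in $X$ has a light child, since otherwise the parent would not be light. It has at most two light children, because we chose the first occurrence. Let $J$ be the number of these rows with two light children. The only other row adjacent to $X$ is the row in case 1 or 2. Hence

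$$\delta(X)=r+J-1\ \text{ in cases 1 and 2},\qquad \delta(X)=J+1\ \text{ in case 3}.$$

The set $X$ is the disjoint union of $Q_{v_1},\dots,Q_{v_r}$ and the sets $Q_u$ of the $2J$ light children just counted. Its weight is at most $(r+2J)\mu$ in case 1, and at most $(1+2J)\mu$ in the other cases. In all three cases,

$$\kappa\delta(X)\le w(X)\le(2\delta(X)-1)\mu.$$

Since $1\le\delta(X)\le d$, this gives $\mu\ge\kappa d/(2d-1)$, a contradiction.

Now take a state $v$ of least depth in a component. If $v$ is not light, the component contains $Q_v$ and has weight greater than $\mu$. If $v$ is light, it is not a root and was not joined to the state above it. By the claim, it was joined to a light sibling, and their sets have total weight greater than $\mu$. ∎

### B. Width up to the redundancy

Overlapping classes can be larger. We first use one class for each pair of leaders.

**Lemma 3.** *Let $T$ be a pruned tree with $t$ leaders, in which every fort has weight greater than $\mu$. Then $T$ is guarded by at most $\binom{t+1}2$ sets of weight greater than $\mu$.*

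*Proof.* For a leader $u$ other than the root, let $\bar u$ be the preferred child of its parent row. By (B1), $c(u)+c(\bar u)>\mu$. Since $c(u)\ge c(\bar u)$, we have $c(u)>\mu/2$.

Call two leaders *related* if they are equal or one is an ancestor of the other. Define one set for each unordered pair $u,u'$ of leaders, with repetition allowed.

- If they are unrelated, take $L(u)\cup L(u')$. The two branches are disjoint and neither starts at the root, so the weight exceeds $\mu$.
- If $u$ is equal to or an ancestor of $u'$, let $L(u,u')$ be the branch at $u$ that follows the path to $u'$ and takes preferred children at all other rows. Take $L(u,u')$ if $u$ is the root, and $L(u,u')\cup L(\bar u)$ otherwise. This is a fort by (B1), so its weight exceeds $\mu$.

Let $X$ be a fort. Suppose first that it contains two unrelated leaders. Replace each by a deepest leader of $X$ in its subtree. The resulting leaders $u,u'$ are still unrelated, and (B2) gives $L(u)\cup L(u')\subseteq X$.

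Suppose instead that all leaders in $X$ are related. A state of least depth in $X$ is either the root or has a sibling in $X$ under the same row. We may therefore choose a leader $u$ among the states of least depth in $X$. By (B2), $X$ contains a branch at $u$. All leaders of that branch lie on the path to its deepest leader $u'$, so the branch is $L(u,u')$.

If $u$ is the root, we are done. Otherwise, its sibling in $X$ is not a leader and must be $\bar u$. No leader of $X$ lies below $\bar u$, so $L(\bar u)\subseteq X$ as well. ∎

When the target weight is below $\kappa$, we can apply this construction to small pieces of the forest.

**Lemma 4.** *Let $\Gamma$ be $\kappa$-dense, and let $0\le\mu<\kappa$. Then $\Gamma$ is guarded by at most $d(\Gamma)\kappa/(\kappa-\mu)$ sets of weight greater than $\mu$.*

*Proof.* We use induction on $d=d(\Gamma)$. For $d=0$, the empty family suffices. Otherwise, pass to a rooted pruned forest $F$ by Lemma 1.

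By (B1), every root has $c\ge\kappa>\mu$. Choose a deepest state $v$ with $c(v)>\mu$. For a child row $e$ of $v$, let $c(e)\le\mu$ be the value of $c$ at its preferred child. Choose an inclusion-minimal set $E$ of child rows such that

$$w_v+\sum_{e\in E}c(e)>\mu.$$

Minimality gives $\sum_{e\in E}c(e)\le2\mu$. Let $U$ be the pruned tree formed by $v$, the rows in $E$, and everything below those rows.

A fort of $U$ containing $v$ has weight greater than $\mu$ by (B2). A fort of $U$ avoiding $v$ is a fort of $F$ and has weight at least $\kappa$. Thus Lemma 3 applies to $U$.

To count the leaders of $U$, let $X_e$ be the set of states below $e\in E$, and let $\rho_e$ be the number of leaders in it. Then $\delta(X_e)=\rho_e$. The set $X_e$ is partitioned into the branches $L(u)$ at these leaders and the branch $L$ at the preferred child of $e$. Every state below $v$ has $c\le\mu$, so

$$\kappa\rho_e\le w(X_e)\le c(e)+\mu\rho_e.$$

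The number $t$ of leaders of $U$ therefore satisfies

$$t=1+\sum_{e\in E}\rho_e\le1+\frac{2\mu}{\kappa-\mu}.$$

By Lemma 3, $U$ is guarded by at most $t(t+1)/2\le t\kappa/(\kappa-\mu)$ sets.

Delete the states and rows of $U$ to obtain $F'$. Surviving states keep their neighborhoods, so $F'$ is $\kappa$-dense. If we reroot the tree containing $v$ at $v$, every surviving row has a surviving child. All surviving rows can thus be matched, which gives $d(F')=d-t$.

By induction, $F'$ is guarded by at most $(d-t)\kappa/(\kappa-\mu)$ sets. A fort of $F$ either meets $U$ in a fort of $U$ or is a fort of $F'$. The two families together therefore guard $F$. ∎

**Theorem 1.** *Let a social digraph have rank deficiency $d\ge1$, $b$ matched parent SCCs, and a $k$-redundant pool. For every integer $1\le m\le k$, there is a classification of width at least $m$ with at most $b+p$ classes, where*

$$p=\min\left\{\frac{dk}{k-m+1},\ \binom{d+1}2\right\}.\tag{2}$$

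*If $m\le\lceil kd/(2d-1)\rceil$, one may take $p=d$. These classifications can be computed in polynomial time.*

*Proof.* Give pool states weight one and other states weight zero. By (1), $\Gamma_A$ is $k$-dense. Set $\kappa=k$ and $\mu=m-1$. Lemma 2 gives $p=d$ in the stated range, and Lemma 4 gives the first bound in (2). For the second bound, apply Lemma 3 to each tree from Lemma 1, and use $\sum_i\binom{t_i+1}2\le\binom{d+1}2$ when $\sum_it_i=d$.

Intersect the guarding sets with the pool to obtain the *$\alpha$-classes*. Intersect the matched parent SCCs with the pool to obtain the *$\beta$-classes*, each of which has at least $k$ states. Together they form a classification. The construction uses at most $d$ applications of Lemma 1, with integer capacities at most $k\le n$, and polynomially many tree traversals. ∎

### C. Width beyond the redundancy

A pool can tolerate far more than $k$ failures. To use this, we enlarge the classes in steps. Once some states have been counted, the remaining weights need not be dense. The next lemma isolates the part where density fails.

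**Lemma 5.** *For any weighted bipartite graph $\Gamma$ and $0\le\mu<\kappa$, there exist a set $X_0$ with $w(X_0)\le\kappa\delta(X_0)$ and at most $d(\Gamma)\kappa/(\kappa-\mu)$ sets of weight greater than $\mu$, such that every minimal deficient set either lies in $X_0$ or contains one of these sets.*

*Proof.* Let $X_0$ maximize $\kappa\delta(X)-w(X)$. Comparison with the empty set gives the stated inequality, and so $\delta(X_0)\ge0$. Delete $X_0$ and $\mathcal N(X_0)$ to obtain $\Gamma'$. Its deficiency function is

$$\delta'(Y)=\delta(X_0\cup Y)-\delta(X_0).$$

Thus $d(\Gamma')\le d(\Gamma)$, and the choice of $X_0$ makes $\Gamma'$ $\kappa$-dense. If a minimal deficient set $X$ is not contained in $X_0$, supermodularity gives

$$\delta'(X\setminus X_0)\ge\delta(X)-\delta(X\cap X_0)\ge1.$$

Now apply Lemma 4 to $\Gamma'$. ∎

**Theorem 2.** *For all $\theta,\eta>0$, there is a constant $C(\theta,\eta)$ with the following property. Every social digraph with $d\ge1$ and a $k$-redundant pool satisfying $\lambda\ge(\theta+\eta)k$ has a classification of width at least $\theta k$ with at most*

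$$b+C(\theta,\eta)\,d^{\lfloor\theta\rfloor+1}$$

*classes.*

*Proof.* Let $w$ be the indicator of the pool, and put

$$\tau=\lfloor\theta\rfloor+1,\qquad \varepsilon=\tfrac12(1-\theta/\tau),\qquad r=\theta/\varepsilon.$$

Fix a set $P$ with $w(P)<\theta k$, and obtain $w'$ from $w$ by setting the weights on $P$ to zero. We construct extensions of $P$ such that every minimal deficient set $X\supseteq P$ contains one of them.

*Long steps.* Apply Lemma 5 with weights $w'$, $\kappa=(1-\varepsilon)k$, and $\mu=(1-2\varepsilon)k=\theta k/\tau$. If $X\not\subseteq X_0$, then $X$ contains one of at most $d/\varepsilon$ sets $Q$ with $w'(Q)>\theta k/\tau$. Call each $P\cup Q$ a long extension.

*Short steps.* By (1),

$$k\delta(X_0)\le w(X_0)\le(1-\varepsilon)k\delta(X_0)+\theta k.$$

Hence $\delta(X_0)\le r$ and $w(X_0)\le rk$. By (1) again, every subset of $X_0$ has deficiency at most $r$. Apply Lemma 5 to the graph restricted to the states in $X_0$, with weights $w'$, $\kappa=\eta k/r$, and $\mu=\kappa/2$. Its exceptional set $X_1$ satisfies $w'(X_1)\le\eta k$.

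Since $w'(X)\ge\lambda-w(P)>\eta k$, the set $X$ cannot lie in $X_1$. If $X\subseteq X_0$, it therefore contains one of at most $2r$ sets $Q$ with $w'(Q)>\eta k/(2r)$. Call each $P\cup Q$ a short extension.

Start with $P=\emptyset$ and extend recursively, stopping when the weight reaches $\theta k$. Every minimal deficient set contains one of the sets at which we stop. Any sequence of extensions has at most $\tau$ long steps and at most $\ell=\tau+\lceil2r\theta/\eta\rceil$ steps in total. The number of final sets is thus at most

$$(1+1/\varepsilon+2r)^{\ell}\,d^{\tau}.$$

Intersect them with the pool and add the $\beta$-classes, each of which has at least $\lambda$ states. ∎

### D. Agent connectivity

The new classes can replace the contractions in the network design of [1]. There, distributed observability means observability of $(W\otimes A,D_H)$. The stochastic matrix $W$ fuses the agents' predictions. The matrix $D_H$ is block-diagonal, and in our setting its $i$th block is diagonal, with positive entries exactly at the states whose observations agent $i$ takes or receives directly.

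**Corollary 1.** *Take a classification from Theorem 1 or 2. Suppose that the agents exchange predictions over a strongly connected network, every agent takes or directly receives an observation from each $\alpha$-class, and each $\beta$-class is observed by some agent. Then, for almost all $A$, some stochastic $W$ on this network, with self-loops, makes $(W\otimes A,D_H)$ observable.*

*Proof.* We follow the eigenvector argument of Park and Martins. A strongly connected network has a weighted Laplacian $\Lambda$ with simple eigenvalues whose eigenvectors have no zero entries [16, Theorem 5.6]. For small $\gamma>0$, the matrix $W=I-\gamma\Lambda$ is stochastic and invertible. Moreover, the matrices $\sigma A$, for distinct eigenvalues $\sigma$ of $W$, share no non-zero eigenvalue.

Suppose an eigenvector of $W\otimes A$ lies in $\ker D_H$. If its eigenvalue is non-zero, it has the form $\phi\otimes\xi$, with $\phi$ and $\xi$ eigenvectors of $W$ and $A$. Then $\xi$ vanishes on all observed states. This is impossible because those states meet every class.

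If its eigenvalue is zero, each agent's block lies in $\ker A$ and vanishes on a set meeting every $\alpha$-class. Such a set meets every deficient set and so recovers the full rank. Every block is therefore zero, again a contradiction. The PBH test completes the proof. ∎

Different agents may choose different representatives of each class.

## V. Necessary number of classes

### A. A family of undirected networks

Fix $d,h\ge1$, and take $q=d+h$ non-empty ordered *groups* of states. Between consecutive members of a group, insert a *connector* adjacent to exactly those two members. Add $h$ *hubs*, each adjacent to the first member of every group. The network is undirected and connected. Its pool is the set of all states.

**Lemma 6.** *This network has rank deficiency $d$ and $b=0$. A set is observable if and only if it meets at least $d$ groups. If all groups have size $s\le k$ and $qs\ge kd$, the pool is $k$-redundant.*

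*Proof.* Consider $A\xi=0$ for generic $A$. The connector rows make every entry of $\xi$ in a group a fixed non-zero multiple of its first entry. The hub rows impose a generic $h\times q$ system on the first entries. Hence the solutions on the group members form a space of dimension $d$.

There are exactly $d$ more members than connectors and hubs, so this block of $A$ has full row rank. The other block has the transposed pattern and thus has full column rank. It forces $\xi$ to vanish on connectors and hubs. The rank deficiency is therefore $d$, and the single SCC is unmatched.

Any $h$ columns of a generic $h\times q$ matrix are independent. A non-zero kernel vector can thus vanish on $j$ given groups exactly when $j<d$. Accessibility holds for every non-empty set, which proves the observability claim.

Finally, list the members group by group, and partition the first $kd$ by their positions modulo $k$. Each part meets $d$ different groups. ∎

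The complement of a union of $h+1$ groups is unobservable. Consequently, in any classification,

$$\text{every union of }h+1\text{ groups contains a class.}\tag{3}$$

### B. Lower bounds

**Theorem 3.** *Let $d\ge1$ and $2\le m\le k$ be integers, and put $h=\lceil d(k-m+1)/(m-1)\rceil$. There is a connected undirected network, with rank deficiency $d$, $b=0$, and a $k$-redundant pool, in which every classification of width at least $m$ has at least*

$$\frac d2\left(1+\frac dh\right)\tag{4}$$

*classes. This number is:*

1. *greater than $d$ if $m>\lceil kd/(2d-1)\rceil$;*
2. *equal to $\binom{d+1}2$ if $m-1\ge kd/(d+1)$, and in particular if $m=k>d$;*
3. *always at least one third of (2).*

*Proof.* Use $q=d+h=\lceil kd/(m-1)\rceil$ groups of size $m-1$. The pool is $k$-redundant by Lemma 6.

Form a graph whose vertices are the groups. Every class consisting of group members meets at least two groups. For each such class, add one edge between two groups that it meets. By (3), this graph has no independent set of size $h+1$. Turán's theorem [17] gives at least $\frac q2(\frac qh-1)$ edges, which is (4).

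In case 1 we have $q\le2d-1$, so $h<d$. In case 2 we have $h=1$. For case 3, put $y=d(k-m+1)/(m-1)$. Then $h=\lceil y\rceil$, and the first bound in (2) equals $d(1+d/y)$. If $y\le2$, (4) is at least half of $\binom{d+1}2$. If $y>2$, then $h\le3y/2$, and (4) is at least one third of $d(1+d/y)$. ∎

**Remark 1.** A classification with $d$ classes has disjoint classes, since a shared state would give an observable set of size less than $d$. If its width is $m$, the pool is therefore $m$-redundant. Thus width greater than $k$ cannot be guaranteed with $d$ classes either, and the threshold $\lceil kd/(2d-1)\rceil$ is exact for all $k,d\ge1$.

**Remark 2.** One might allow $d$ overlapping sets and require distinct representatives, as in [1, Theorem 3]. Suppose every such choice is observable and there are $m$ pairwise disjoint choices. Keeping only the $m$ representatives of each set gives a classification with $d$ classes and width $m$. The same threshold therefore limits the number of disjoint choices under that rule.

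**Theorem 4.** *Fix $\theta,\eta>0$, and put $h=\lceil2(\theta+\eta)\rceil$. For all integers $k>d\ge1$, there is a connected undirected network, with rank deficiency $d$, $b=0$, a $k$-redundant pool, and $\lambda\ge(\theta+\eta)k$, in which every classification of width at least $\theta k$ has at least*

$$\left(\frac d{h+1}\right)^{\lfloor\theta\rfloor+1}$$

*classes.*

*Proof.* Use $q=d+h$ groups of size $k-1$. Since $k>d$, we have $q(k-1)\ge kd$. By Lemma 6, the pool is $k$-redundant and

$$\lambda=(h+1)(k-1)\ge(\theta+\eta)k.$$

A class of at least $\theta k$ group members meets at least $\tau=\lfloor\theta\rfloor+1$ groups. Choose $h+1$ groups uniformly at random. Their union contains any given class with probability at most $((h+1)/q)^\tau$. By (3), it always contains some class, so there are at least $(q/(h+1))^\tau$ classes. ∎

**Remark 3.** The margin $\eta$ cannot be dropped from Theorem 2. Take $d=2$ and $2k+1$ groups of size one. The pool is $k$-redundant and $\lambda=2k$. By (3), width $2k$ requires $2k+1$ classes, which is not bounded in terms of $d$.

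### C. Computational complexity

**Proposition 1.** *Maximizing the width of a classification with $d$ classes is NP-hard, even on connected undirected networks. For digraphs with $b=0$ and $d\ge1$, it can be approximated within a factor of $2-1/d$ in polynomial time.*

*Proof.* Take an instance of the strongly NP-complete problem 3-Partition [18], with $3d$ integers strictly between $m/4$ and $m/2$ that sum to $dm$. Use these integers as group sizes, with $h=2d$.

By Lemma 6, $d$ non-empty sets form a classification exactly when they consist of group members and no two meet the same group. Width $m$ is therefore attainable exactly when the groups can be partitioned into $d$ parts of total size $m$.

For the approximation, find by flow computations the largest integer $k$ satisfying (1). By Remark 1, it is at least the optimal width. Lemma 2 gives width at least $kd/(2d-1)$. ∎

## VI. Illustrations

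**(a) Contractions.** In Section V-A, take one hub and $d+1$ groups $G_1,\dots,G_{d+1}$, each of size $d\ge2$. The network is a tree. Match every member other than the first of its group to the row of the preceding connector, and match the first member of $G_{d+1}$ to the hub row. This extends to a maximum matching whose unmatched states are the first members of $G_1,\dots,G_d$.

Following alternating paths, as in [1], gives the contractions $G_i\cup G_{d+1}$ for $i=1,\dots,d$. The members of $G_{d+1}$ are distinct representatives of all these contractions, yet together they recover only one unit of rank. Thus the necessary condition of [1, Theorem 4] is not sufficient, and the sufficiency asserted in [3, Theorem 3] fails.

For $d=2$, this tree has ten states and is 3-redundant. The two classes $G_1,G_2$ give width two. By Theorem 3, any greater width needs three classes, and the three pairwise unions of the groups provide it.

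**(b) Shared observations.** One observation can recover both rank and accessibility, which lowers the sensor count in [1, Theorem 6]. This saving can be incompatible with giving every class a spare member.

For $d\ge2$, take states $x_{ij}$ and $z_j$, with indices modulo $d$, and edges

$$x_{ij}\to x_{i,j+1},\qquad z_j\to x_{i,j+1}.$$

The $d$ cycles $\{x_{ij}\}_j$ are the matched parent SCCs. The kernel of $A$ has a basis with the $d$ disjoint supports $D_j=\{z_j\}\cup\{x_{ij}\}_i$. A set is therefore observable exactly when it meets every cycle and every $D_j$. In particular, the diagonals $\{x_{i,i+a}\}_i$ are $d$ disjoint observable sets of size $d$.

Each cycle and each $D_j$ must contain a class, and any two of these $2d$ sets share at most one state. Width two thus requires all $b+d=2d$ classes, twice the minimum number of observations.

## VII. Conclusions

The classification proposed in [1] can be replaced by one in which all choices are independent. With the minimum number of Type-$\alpha$ classes, the width that a $k$-redundant pool guarantees is exactly $\lceil kd/(2d-1)\rceil$. For $k>d$, width $k$ costs exactly $\binom{d+1}2$ such classes in the worst case. Under a fixed margin in failure tolerance, the exponent of $d$ rises by one at each integer multiple of $k$. Between the two exact regimes, our bounds differ by at most a factor of three, and the exact value remains open.
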